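\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\tp}{^{\mathsf T}}

\title{Information-Theoretic Limits of Rank-One Measurement Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random matrix $\X$ supported on a set of Hausdorff dimension less than $k$ is determined by $k$ generic rank-one measurements $a_i\tp\X b_i$. We ask what happens when the measurement vectors are reused, so that $a_i\tp\X b_j$ is observed for the edges $(i,j)$ of a fixed bipartite graph $\Omega$. This includes matrix completion from entries in generic bases. For every $\Omega$, we determine up to an absolute constant factor the dimension below which all random matrices, of any size and distribution, can be recovered. It is the minimum of $pq+p+q+t$ over all ways of covering $\Omega$ by $p$ rows, $q$ columns, and $t$ single entries. Without the term $pq$, this minimum is the matching number of $\Omega$, which is exactly where the probabilistic null space property breaks down. The true threshold can be quadratically larger. For Ferrers patterns we find the threshold exactly. In particular, $p$ rows and $q$ columns in generic bases determine every random matrix of dimension less than $pq+p+q$, and this is sharp.
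\end{abstract}

\section{Introduction}

A rank-one measurement of a matrix $X$ is a number of the form $a\tp Xb$. Such measurements are cheap to store and to evaluate, and the entries of $X$ in any pair of bases are of this form. Entries, however, share their vectors: all entries of a row use the same $a$, and all entries of a column use the same $b$.

We study the following problem. Fix a finite set $\Omega\subseteq\N^2$, called a \emph{pattern}, and observe
\begin{equation}\label{eq:model}
y_\Omega(X)=\big(a_i\tp Xb_j\big)_{(i,j)\in\Omega}
\end{equation}
with generic $a_i\in\R^m$ and $b_j\in\R^n$. Up to which description complexity of $X\in\R^{m\times n}$ is recovery from $y_\Omega(X)$ guaranteed?

Building on almost lossless analog compression \cite{WV}, Riegler, Stotz, and B\"olcskei \cite{RSB} treated the diagonal pattern $\{(1,1),\dots,(k,k)\}$, in which no vector is reused. They showed that it recovers random matrices of arbitrary distribution whenever $k$ exceeds the lower Minkowski dimension of a support set. Stability was studied in \cite{LLB}. The strongest form of the recovery result is \cite[Th.~2.1(ii)]{RKSB}: if $\X$ lies almost surely (a.s.) in a Borel set of Hausdorff dimension less than $k$, then for Lebesgue almost all (a.a.) vectors there is a Borel decoder with zero error probability. For a general pattern, one can apply this result to a maximum matching and discard the remaining measurements.

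Reused vectors have been studied in other models. The linear dependencies among generic tensors $a_ib_j\tp$ form the tensor matroid. It is dual to the bipartite rigidity matroid of \cite{KNN} and is not described by simple counting conditions \cite{BDGGL}. Observing whole rows and columns amounts to taking matrix--vector products. In \cite{Amsel} it is shown that about $\sqrt{\log|\mathcal F|}$ adaptively chosen products suffice for approximation from a finite family $\mathcal F$, and about $\sqrt s$ for a linear family of dimension $s$. Families with a fixed sparsity pattern are treated in \cite{MR}. These results do not cover arbitrary patterns together with arbitrary distributions.

\emph{Contributions:} We characterize the recovery threshold of every pattern, up to an absolute constant factor, by a covering formula (Theorem~\ref{th1}). The threshold can be of the order of the square of the matching number, whereas the null space property behind \cite{RSB,RKSB} fails at the matching number itself. The proof uses entropy inequalities to show that half of the pattern reduces the dimension of the posterior distribution by a large factor.

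For completion from entries in generic bases, we obtain explicit patterns whose threshold is proportional to their number of entries (Example~\ref{ex1}). We also find the exact threshold of every Ferrers pattern (Theorem~\ref{th2}). As in \cite{RSB}, the results concern the existence of decoders and not their computational cost.

\emph{Notation:} Random matrices and vectors are set in boldface, $[n]=\{1,\dots,n\}$, and logarithms are to base $2$. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(X,\rho)$ for a ball, and $\dim_{\mathrm H}$ for Hausdorff dimension. A pattern is identified with the bipartite graph whose vertices are its rows and columns. Its matching number is $\tau(\Omega)$. For a set $T$ of vertices, $\Omega[T]$ consists of the edges with both ends in $T$. Adding and removing one element are written $T+i$ and $T-i$. The family of all measurement vectors $a_i,b_j$ is denoted by $\theta$.

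\section{Lossless recovery from a pattern}

We first define the two quantities to be compared.

\begin{dfn}
The \emph{dimension} $\dim\X$ of a random matrix $\X\in\R^{m\times n}$, or of its distribution, is the infimum of $\dim_{\mathrm H}(\mathcal S)$ over Borel sets $\mathcal S$ with $\Pr[\X\in\mathcal S]=1$. A pattern $\Omega$ \emph{recovers} $\X$ if, for Lebesgue a.a.\ $\theta$, there is a Borel decoder $g$ with $\Pr[g(y_\Omega(\X))\ne\X]=0$.
\end{dfn}

\begin{dfn}
The \emph{recovery thresholds} of $\Omega$ are
\[
c_{m,n}(\Omega)=\inf\{\dim\X\mid \X\in\R^{m\times n}\text{ is not recovered by }\Omega\},
\qquad c(\Omega)=\inf_{m,n}c_{m,n}(\Omega).
\]
\end{dfn}

\begin{dfn}
For a set $I$ of rows and a set $J$ of columns, let $t_\Omega(I,J)$ be the number of $(i,j)\in\Omega$ with $i\notin I$ and $j\notin J$. The \emph{product cover number} of $\Omega$ is
\begin{equation}\label{eq:kappa}
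\kappa(\Omega)=\min_{I,J}\big\{|I||J|+|I|+|J|+t_\Omega(I,J)\big\}.
\end{equation}
\end{dfn}

\section{Main results}

The product cover number determines the recovery threshold up to a constant factor.

\begin{thm}\label{th1}
There is an absolute constant $C$ such that every pattern $\Omega$ satisfies
\[
\kappa(\Omega)/C\le c(\Omega)\le 2\kappa(\Omega)+1 .
\]
\end{thm}
\begin{proof}
See Section~\ref{sec:proofs}. The proof gives $C=2^{73}$, which we have not tried to optimize.
\end{proof}

\begin{rem}
The theorem also applies in the almost lossless setting of \cite{RSB}. Let $\mathcal S$ be a bounded set of lower Minkowski dimension less than $\kappa(\Omega)/C$ with $\Pr[\X\in\mathcal S]\ge1-\varepsilon$. Its closure has Hausdorff dimension less than $\kappa(\Omega)/C$. Conditioning on the closure yields a decoder with error probability at most $\varepsilon$ for a.a.\ $\theta$.
\end{rem}

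\begin{rem}
By K\H{o}nig's theorem, deleting $|I||J|$ from \eqref{eq:kappa} gives $\tau=\tau(\Omega)$, and
\[
\tau\le\kappa(\Omega)\le\lfloor(\tau+2)^2/4\rfloor-1 .
\]
The lower bound is attained by matchings. The upper bound is attained by $\lfloor\tau/2\rfloor$ long rows together with $\lceil\tau/2\rceil$ long columns.

The null space property \cite[Prop.~2.1]{RKSB} implies that a set of Hausdorff dimension less than $\tau$ contains no nonzero element of the kernel of $y_\Omega$, for a.a.\ $\theta$. This cannot be improved for any pattern. Indeed, cover $\Omega$ by $p$ rows and $q$ columns with $p+q=\tau$. The rank-one $(p+1)\times(q+1)$ matrices of norm one form a compact manifold of dimension $\tau$. This manifold meets the kernel for \emph{every} $\theta$: take $vw\tp$ with $v$ orthogonal to the $p$ covering vectors $a_i$ and $w$ orthogonal to the $q$ covering vectors $b_j$. Recovery beyond $\tau$ therefore needs a different argument.
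\end{rem}

\section{Completion from entries in generic bases}

Let $\Omega\subseteq[m]\times[n]$, $A=(a_1,\dots,a_m)$, and $B=(b_1,\dots,b_n)$. Then \eqref{eq:model} lists entries of $A\tp XB$, and recovering $X$ means completing this matrix. A completely observed row or column acts like an arbitrarily long one, which gives the following form of Theorem~\ref{th1}.

\begin{cor}\label{cor1}
Let $\Omega\subsetneq[m]\times[n]$ have $p_0\ge0$ complete rows and $q_0\ge0$ complete columns. Let $\kappa^*$ be the minimum in \eqref{eq:kappa} over those $I$ and $J$ that contain all of them. Then
\[
\kappa^*/C\le\min\big\{c_{m,n}(\Omega),\,(q_0+1)m,\,(p_0+1)n\big\}\le2\kappa^*+1 .
\]
\end{cor}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

The next example shows that two patterns together can recover far more than the sum of what they recover separately.

\begin{exa}\label{ex1}
Let $m=n$ and $1\le d<n/2$. Let $\Omega$ consist of the first $d$ rows, the first $d$ columns, and an \emph{arbitrary} $d$-regular pattern $\Gamma$ on the remaining rows and columns, for instance $d$ cyclic diagonals. Then $|\Omega|<3dn$. Adding a further vertex to $I$ or $J$ raises $(|I|+1)(|J|+1)$ by at least $d+1$ and lowers $t_\Omega(I,J)$ by at most $d$. Hence $\kappa^*=d^2+2d+d(n-d)>dn$, and
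\[
c_{n,n}(\Omega)\ge dn/C\ge|\Omega|/(3C).
\]
This is optimal up to the constant, since $|\Omega|$ linear measurements cannot recover a Gaussian on a subspace of dimension $|\Omega|+1$.

The complete rows and columns alone have threshold $d^2+2d$, by Theorem~\ref{th2} below. The pattern $\Gamma$ alone has threshold at most $n-d$, by \eqref{eq:conv} below. The matching number of $\Omega$ is at most $n$. For $d\approx\sqrt n$, these three numbers are $O(n)$, while $c_{n,n}(\Omega)$ is of order $n^{3/2}$.
\end{exa}

We call $\Omega$ a \emph{Ferrers pattern} if $(i,j)\in\Omega$ implies $[i]\times[j]\subseteq\Omega$. For these patterns, neither the constant nor the truncation in Corollary~\ref{cor1} is needed.

\begin{thm}\label{th2}
Every Ferrers pattern $\Omega\subsetneq[m]\times[n]$ satisfies
\[
c_{m,n}(\Omega)=\min\big\{ij-1\mid(i,j)\in([m]\times[n])\setminus\Omega\big\}.
\]
\end{thm}
\begin{proof}
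See Section~\ref{sec:proofs}.
\end{proof}

\begin{rem}
In particular, the entries with $ij\le k$ determine every random matrix of dimension less than $k$. For matrices in a linear subspace, this follows from the classical fact that generic initial spaces are spanned by Ferrers patterns, which also underlies balanced shifting \cite[Sec.~2]{KNN}. Theorem~\ref{th2} requires no linear or algebraic structure.
\end{rem}

\begin{rem}
Reusing vectors saves matrix--vector products but not storage. By \eqref{eq:conv}, a pattern with $c(\Omega)\ge k$ has at least $k$ rows and $k$ columns, just like the diagonal pattern. On the other hand, for $p<m$ and $q<n$, Theorem~\ref{th2} shows that the $p+q$ products $a_1\tp X,\dots,a_p\tp X,Xb_1,\dots,Xb_q$ have threshold exactly $pq+p+q$. Thus $2\sqrt k$ nonadaptive products do the work of the $k$ products needed to evaluate the diagonal pattern.
\end{rem}

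\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{sec:proofs}

Both converses follow from one bound. If $|I|<m_0\le m$, $|J|<n_0\le n$, and $(m_0-|I|)(n_0-|J|)>t_\Omega(I,J)$, then
\begin{equation}\label{eq:conv}
c_{m,n}(\Omega)\le m_0n_0-1 .
\end{equation}

For both achievability statements we make three preliminary observations. First, we may assume that $\X$ is bounded. Indeed, if $g_r$ decodes $\X$ conditioned on $\|\X\|\le r$, then $\lim_{r\to\infty}g_r$ decodes $\X$. Second, a decoder for a bounded $\X$ exists if and only if the minimum mean-square error (MMSE) vanishes. The MMSE is an infimum over the countably many polynomial decoders with rational coefficients. It is therefore a Borel function of $\theta$ and of the distribution of $\X$, which justifies the uses of Fubini's theorem below. Third, rescaling a measurement vector loses no information. We may thus work with a random $\bm\theta$ whose vectors are uniform on the unit balls and independent of each other and of $\X$.

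\emph{Proof of \eqref{eq:conv}:} Let $\mathcal V$ be the space of matrices supported on $[m_0]\times[n_0]$. Choose a hyperplane $\mathcal V_0\subset\mathcal V$ through the origin and $X_1\in\mathcal V\setminus\mathcal V_0$. Let $\mathbf G$ be standard Gaussian on $\mathcal V_0$, and let the distribution of $\X$ be the equal mixture of those of $\mathbf G$ and $\mathbf G+X_1$. Then $\dim\X=m_0n_0-1$.

Fix any $\theta$. The matrices $Z\in\mathcal V$ with $a_i\tp Z=0$ for $i\in I$ and $Zb_j=0$ for $j\in J$ form a space of dimension at least $(m_0-|I|)(n_0-|J|)>t_\Omega(I,J)$. Hence $y_\Omega(Z)=0$ for some nonzero $Z\in\mathcal V$. After scaling, $Z\in\mathcal V_0$ or $Z\in X_1+\mathcal V_0$. In both cases, the distributions of $\mathbf G$ and $\mathbf G+Z$ are absolutely continuous with respect to that of $\X$. An error-free decoder would give $\mathbf G=g(y_\Omega(\mathbf G))=g(y_\Omega(\mathbf G+Z))=\mathbf G+Z$ a.s., which is impossible. \qed

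\emph{Proof of Theorem \ref{th1}:} Given $I$ and $J$, put $x=|I|+1$, $z=|J|+1$, $t=t_\Omega(I,J)$, and
\[
m_0=x+\big\lfloor\sqrt{tx/z}\big\rfloor,\qquad n_0=z+\big\lfloor\sqrt{tz/x}\big\rfloor .
\]
Then $(m_0-|I|)(n_0-|J|)>t$ and
\begin{equation}\label{eq:area}
m_0n_0\le(\sqrt{xz}+\sqrt t)^2\le2(xz+t).
\end{equation}
For a minimizer in \eqref{eq:kappa} we have $xz+t=\kappa(\Omega)+1$, so \eqref{eq:conv} gives the upper bound.

For the lower bound, we show by induction on $s\in\N$ that $\Omega$ recovers every $\X$ with $\dim\X<s$, provided that either $s=1$ and $\Omega\ne\emptyset$, or $\kappa(\Omega)\ge2^{72}s$. For nonempty $\Omega$, this yields
\[
c(\Omega)\ge\max\{1,\lfloor2^{-72}\kappa(\Omega)\rfloor\}\ge2^{-73}\kappa(\Omega).
\]
The case $s=1$ is \cite[Th.~2.1(ii)]{RKSB} with one measurement.

Let $s\ge2$ and $k=\max\{1,\lfloor2^{-19}s\rfloor\}$, so that $2^{-20}s\le k<s$. Apply Lemma~\ref{lem:split} below to a random vertex set and to its complement. This gives vertex-disjoint $\Omega_1,\Omega_2\subseteq\Omega$ with $\kappa(\Omega_1),\kappa(\Omega_2)\ge2^{53}s$. Let $\nu$ be the conditional distribution of $\X$ given $y_{\Omega_1}(\X)$ and the vectors of $\Omega_1$. Since $2^{53}s\ge2^{33}s^2/k$, Lemma~\ref{lem:reduce} below shows that $\dim\nu<k$ a.s.

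Either $k=1$ or $\kappa(\Omega_2)\ge2^{72}k$, so $\Omega_2$ recovers almost every realization of $\nu$ by induction. Moreover, $\nu$ is independent of the vectors of $\Omega_2$. For fixed $\theta$, the MMSE of $\X$ from $y_\Omega$ is at most the average over $\nu$ of the MMSE of $\nu$ from $y_{\Omega_2}$. By Fubini's theorem, it vanishes for a.a.\ $\theta$. \qed

\emph{Proof of Corollary \ref{cor1}:} Form $\widetilde\Omega$ by attaching $\kappa^*$ pendant edges, with new end vertices, to each complete row and each complete column. If $I$ or $J$ omits a complete row or column, its pendant edges contribute at least $\kappa^*$ to \eqref{eq:kappa}. Hence $\kappa(\widetilde\Omega)\ge\kappa^*$. For invertible $A$ and $B$, the new measurements are linear combinations of the old ones. Theorem~\ref{th1} and Fubini's theorem thus give $c_{m,n}(\Omega)\ge\kappa^*/C$. Taking $I=[m]$ shows that $\kappa^*\le2(q_0+1)m$, and likewise $\kappa^*\le2(p_0+1)n$. This proves the lower bound.

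Now take $m_0,n_0$ as in \eqref{eq:area} for a pair $I,J$ attaining $\kappa^*$, so that $m_0n_0\le2\kappa^*+2$. If $m_0\le m$ and $n_0\le n$, apply \eqref{eq:conv}. If $m_0>m$, then $(q_0+1)m<m_0n_0$. The case $n_0>n$ is symmetric. \qed

\emph{Proof of Theorem \ref{th2}:} If $(i,j)\notin\Omega$, then $t_\Omega([i-1],[j-1])=0$, and \eqref{eq:conv} gives $c_{m,n}(\Omega)\le ij-1$.

Conversely, suppose that $\dim\X<ij-1$ for all $(i,j)\in([m]\times[n])\setminus\Omega$, and fix such a pair. Let $\mathcal D$ be the Borel set of $(A',B')\in\R^{m\times i}\times\R^{n\times j}$ for which the $(i,j)$ entry of $(A')\tp\X B'$ is a.s.\ a Borel function of its other entries. Linear maps do not increase dimension, so Lemma~\ref{lem:corner} below applies to $(A')\tp\X B'$ for every $(A',B')$. It shows that $(A'U,B'V)\in\mathcal D$ for a.a.\ $(U,V)\in\R^{i\times i}\times\R^{j\times j}$. By Fubini's theorem, there are invertible $U,V$ for which this holds for a.a.\ $(A',B')$. Hence $\mathcal D$ has full measure.

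For a.a.\ $(A,B)$, each unobserved entry $(i,j)$ of $A\tp\X B$ is therefore a function of the other entries in $[i]\times[j]$. Induction on $i+j$ recovers $A\tp\X B$, and hence $\X$. \qed

\medskip
The lemmas use the following notation. Let $\mu$ be the distribution of $\X$. For $u\in\N$, write $\langle y\rangle_u=\lfloor2^uy\rfloor$, entrywise. For $F\subseteq\Omega$, set
\[
\pi_u(F)=\mu\big\{X'\mid\langle y_F(X')\rangle_u=\langle y_F(\X)\rangle_u\big\},
\qquad \iota_u(F)=-\frac1u\log\pi_u(F).
\]
These are functions of $\X$ and of the vectors incident to $F$. A \emph{polymatroid} is a nondecreasing submodular function $f$ on the subsets of $\Omega$ with $f(\emptyset)=0$. Asymptotic notation refers to $u\to\infty$ with everything else fixed.

\begin{lem}\label{lem:reduce}
Let $1\le k\le s$ be integers, let $\kappa(\Omega)\ge2^{33}s^2/k$, and let $\X$ be bounded with $\dim\X<s$. Then the conditional distribution $\nu$ of $\X$ given $(\bm\theta,y_\Omega(\X))$ satisfies $\dim\nu<k$ a.s.
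\end{lem}

We will bound the entropy of $k$ new measurements from above and from below. The upper bound adapts three known devices: Steinhaus's difference argument \cite{Steinhaus}, the use of copies of random variables in entropy inequalities \cite{ZY}, and decorrelation by conditioning on a random number of observations \cite{Montanari,RT}. The lower bound is the energy argument familiar from projection theorems \cite[Ch.~6]{Falconer}.

\begin{proof}
The set of $X$ with $\sup_{\rho>0}\rho^{-3k/4}\nu(\mathcal B(X,\rho))=\infty$ has Hausdorff dimension at most $3k/4$ \cite[Prop.~4.9]{Falconer}. It thus suffices to show that, for every $\Lambda\in\N$, the event
\[
\mathcal F=\big\{\nu(\mathcal B(\X,\rho))\le\Lambda\rho^{3k/4}\text{ for all }\rho>0\big\}
\]
has probability zero. Suppose that $\Pr[\mathcal F]>0$.

\emph{Step 1: Fixing a polymatroid.} Choose $\eta>0$ such that $2\eta$ times the total number of vertices and edges of $\Omega$ is at most $1$. The polymatroids with $f(\Omega)\le s$ form a compact set, which is covered by finitely many open sup-norm balls of radius $\eta$ centered in it. By Lemma~\ref{lem:limit} below, there is a center $f$ for which the events
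\[
\mathcal E_u=\mathcal F\cap\big\{\max_{F\subseteq\Omega}|\iota_u(F)-f(F)|<\eta\big\}
\]
occur infinitely often with positive probability. By the Borel--Cantelli lemma, $\Pr[\mathcal E_u]\ge u^{-2}$ for infinitely many $u$. From now on, $u$ tends to infinity along these values.

\emph{Step 2: Selecting edges.} Let $T$ be a set of vertices. For rows $i\notin T$, columns $j\notin T$, and edges $e=(i,j)$ of $\Gamma=\Omega[T^{\mathrm c}]$, define the positive weights
\begin{align*}
\alpha(i)&=f(\Omega[T+i])-f(\Omega[T])+2\eta,\\
\beta(j)&=f(\Omega[T+j])-f(\Omega[T])+2\eta,\\
\gamma(e)&=f(\Omega[T+i+j])-f(\Omega[T+i+j]-e)+2\eta .
\end{align*}
For disjoint $F_1,F_2,\ldots\subseteq F$, submodularity gives $\sum_r(f(F)-f(F\setminus F_r))\le f(F)\le s$. If $T$ is uniformly random, the substitution of $T$ for $T+i$ therefore yields
\[
\E\sum_{\text{rows }i\notin T}(\alpha(i)-2\eta)=\E\sum_{\text{rows }i\in T}\big(f(\Omega[T])-f(\Omega[T-i])\big)\le s .
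\]
The same bound holds for $\beta$, and for $\gamma$ upon substituting $T$ for $T+i+j$. By Markov's inequality and Lemma~\ref{lem:split}, we can fix $T$ such that the sum of all weights is at most $7s$ and $K=\kappa(\Gamma)\ge2^{14}s^2/k$.

Lemma~\ref{lem:chain} below now provides edges $e_l=(i_l,j_l)\in\Gamma$, $l\in[L]$, whose weights $\alpha_l=\alpha(i_l)$, $\beta_l=\beta(j_l)$, $\gamma_l=\gamma(e_l)$ satisfy
\begin{equation}\label{eq:weights}
\beta_1+\alpha_L+\sum_{l\le L}\gamma_l\le\frac{28s}{K},\qquad
\sum_{l<L}\sqrt{\alpha_l\beta_{l+1}}\le7s\sqrt{8/K}.
\end{equation}
None of these choices depends on $u$.

Let $\bm\theta_T$ denote the vectors of the vertices in $T$. Call a pair $(a,b)$ \emph{$l$-good} if, after the vectors of $i_l$ and $j_l$ are replaced by $a$ and $b$,
\begin{equation}\label{eq:good}
\begin{aligned}
\pi_u(\Omega[T+i_l])&\ge2^{-u\alpha_l}\pi_u(\Omega[T])>0,\\
\pi_u(\Omega[T+j_l])&\ge2^{-u\beta_l}\pi_u(\Omega[T])>0,\\
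\pi_u(\Omega[T+i_l+j_l])&\ge2^{-u\gamma_l}\pi_u(\Omega[T+i_l+j_l]-e_l)>0 .
\end{aligned}
\end{equation}
The set of $l$-good pairs depends only on $u$ and $(\X,\bm\theta_T)$. On $\mathcal E_u$, it contains the original pair of vectors. The event
\[
\mathcal E_u'=\mathcal E_u\cap\big\{\Pr[\mathcal E_u\mid\X,\bm\theta_T]\ge u^{-2}/2\big\}
\]
has probability at least $u^{-2}/2$. On $\mathcal E_u'$, for every $l$, a new uniformly distributed pair is $l$-good with probability at least $u^{-2}/2$.

\emph{Step 3: New vectors that imitate all selected edges.} The sets of $l$-good pairs for different $l$ may be disjoint. We get around this by writing each new vector as a multiple of a difference, separately for each $l$.

A \emph{row packet} consists of a vector $\mathbf a$, uniform on the unit ball of $\R^m$, and pairs $(\mathbf a_l^0,\mathbf a_l^1)$, $l\in[L]$, that are independent given $\mathbf a$. Given $\mathbf a$, the vector $\mathbf a_l^0$ is uniform on the ball, and $\mathbf a_l^1$ is uniform on the chord through $\mathbf a_l^0$ parallel to $\mathbf a$. Thus $\mathbf a_l^0$ and $\mathbf a_l^1$ are i.i.d.\ given $\mathbf a$ and the chord, and $\mathbf a_l^1-\mathbf a_l^0=\lambda_l\mathbf a$ for a scalar $\lambda_l$. Chords are chosen with density proportional to their length, so $\Pr[|\lambda_l|\le\delta\mid\mathbf a]$ is at most a constant times $\delta$. A \emph{column packet} $(\mathbf b,(\mathbf b_l^0,\mathbf b_l^1)_l)$, with $\mathbf b_l^1-\mathbf b_l^0=\lambda_l'\mathbf b$, is defined in the same way in $\R^n$. Under $\Pr$, all packets are independent of each other and of $(\X,\bm\theta)$.

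A row packet and a column packet are \emph{compatible} if, for every $l$, the four pairs in $\{\mathbf a_l^0,\mathbf a_l^1\}\times\{\mathbf b_l^0,\mathbf b_l^1\}$ are $l$-good and $|\lambda_l|,|\lambda_l'|\ge u^{-9}$.

We use the following fact, which results from two applications of Jensen's inequality. If two independent random elements are related with probability $\xi$, then $M_1$ independent copies of the first are all related to $M_2$ independent copies of the second with probability at least $\xi^{M_1M_2}$.

Fix $(\X,\bm\theta)$ in $\mathcal E_u'$, and fix $\mathbf a$ and $\mathbf b$. Apply the fact with $M_1=M_2=2$ given the two chords, and average over the chords using Jensen's inequality. The requirement for a given $l$ then holds with probability at least
\[
(u^{-2}/2)^4-O(u^{-9})\ge u^{-9}
\]
for large $u$. Two packets are hence compatible with probability at least $u^{-9L}$.

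For $l<L$, put $N_l=\lceil\sqrt{2k\beta_{l+1}/\alpha_l}\,\rceil$, and let $M=k+\sum_{l<L}N_l$. Draw $M$ row packets and $k$ column packets. Let $\mathcal E_u''$ be the event that $\mathcal E_u'$ occurs and every row packet is compatible with every column packet. By the same fact,
\begin{equation}\label{eq:poly}
\Pr[\mathcal E_u'']\ge\tfrac12u^{-2-9LMk}.
\end{equation}
Let $\mathrm Q=\Pr[\,\cdot\mid\mathcal E_u'']$. This probability measure is invariant under permutations of the row packets.

\emph{Step 4: An upper bound on entropy.} Let $\bm\Theta$ consist of $\bm\theta$ and all packets, and let $W=\langle y_{\Omega[T]}(\X)\rangle_u$. We write $\mathsf h$ and $\mathsf I$ for entropy and mutual information under $\mathrm Q$, conditioned on $(\bm\Theta,W)$ and divided by $u$. Define the following variables.
\begin{itemize}
\item $R_{r,l}$ lists the values $\langle a\tp\X\mathbf b_j\rangle_u$, where $a$ runs over the vectors $\mathbf a_l^0,\mathbf a_l^1$ of row packet $r$ and $j$ runs over the neighbors of $i_l$ in $T$.
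\item $S_{r,l}$ lists the values $\langle\mathbf a_i\tp\X b\rangle_u$, where $b$ runs over the vectors $\mathbf b_l^0,\mathbf b_l^1$ of column packet $r$ and $i$ runs over the neighbors of $j_l$ in $T$.
\item $Z_r=\langle\mathbf a\tp\X\mathbf b\rangle_u$, $r\in[k]$, where $\mathbf a$ and $\mathbf b$ come from row packet $r$ and column packet $r$.
\end{itemize}
A probability distribution has at most $2^{ux}$ values of probability at least $2^{-ux}$. So each line of \eqref{eq:good} confines the additional quantized measurements on its left-hand side to a list of size at most $2^{u\alpha_l}$, $2^{u\beta_l}$, or $2^{u\gamma_l}$, respectively. The list is determined by the vectors and by the quantized measurements on the right-hand side. Note that $\Omega[T+i_l+j_l]-e_l=\Omega[T+i_l]\cup\Omega[T+j_l]$. Moreover,
\[
\mathbf a\tp\X\mathbf b=(\lambda_l\lambda_l')^{-1}(\mathbf a_l^1-\mathbf a_l^0)\tp\X(\mathbf b_l^1-\mathbf b_l^0),
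\]
so the quantized measurements of the four pairs leave only $O(u^{18})$ possible values of $Z_r$. Consequently,
\begin{equation}\label{eq:lists}
\mathsf h(R_{r,l})\le2\alpha_l,\qquad \mathsf h(S_{r,l})\le2\beta_l,\qquad
\mathsf h(Z_r\mid R_{r,l},S_{r,l})\le4\gamma_l+o(1).
\end{equation}

Divide the row packets $k+1,\dots,M$ into blocks of sizes $N_1,\dots,N_{L-1}$. Choose $n_l\in\{0,\dots,N_l-1\}$ for $l<L$. Let $G$ list, for each $l<L$, the variables $R_{r,l}$ of the first $n_l$ packets in block $l$. Fix $r\in[k]$ and write $S_{r,\le l}=(S_{r,1},\dots,S_{r,l})$. The chain rule gives
\[
\mathsf h(Z_r\mid G)=\mathsf I(Z_r;S_{r,1}\mid G)+\sum_{l<L}\mathsf I(Z_r;S_{r,l+1}\mid G,S_{r,\le l})+\mathsf h(Z_r\mid G,S_{r,\le L}).
\]
By \eqref{eq:lists}, the first term is at most $2\beta_1$, and the last is at most $2\alpha_L+4\gamma_L+o(1)$. The $l$th summand is at most
\begin{equation}\label{eq:summand}
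\mathsf I(R_{r,l};S_{r,l+1}\mid G,S_{r,\le l})+4\gamma_l+o(1).
\end{equation}
Let $r'$ be the $(n_l+1)$th row packet in block $l$. Exchanging the row packets $r$ and $r'$ preserves $\mathrm Q$, $G$, $W$, all variables $S_{\cdot,\cdot}$, and the $\sigma$-algebra generated by $\bm\Theta$. We may therefore replace $R_{r,l}$ by $R_{r',l}$ in \eqref{eq:summand}. Now sum the resulting mutual information over $n_l=0,\dots,N_l-1$, keeping the other $n_{l'}$ fixed. By the chain rule, the sum is at most $\mathsf h(S_{r,l+1})\le2\beta_{l+1}$.

We have $\mathsf h(Z_1,\dots,Z_k)\le\mathsf h(G)+\sum_r\mathsf h(Z_r\mid G)$ and $\mathsf h(G)\le\sum_{l<L}2\alpha_ln_l$. Averaging over all choices of the $n_l$ and using \eqref{eq:weights}, we obtain
\begin{align}
\mathsf h(Z_1,\dots,Z_k)
&\le\sum_{l<L}\Big((N_l-1)\alpha_l+\frac{2k\beta_{l+1}}{N_l}\Big)+4k\Big(\beta_1+\alpha_L+\sum_{l\le L}\gamma_l\Big)+o(1)\nonumber\\
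&\le2\sqrt{2k}\sum_{l<L}\sqrt{\alpha_l\beta_{l+1}}+\frac{112ks}{K}+o(1)\nonumber\\
&\le56s\sqrt{k/K}+\frac{112ks}{K}+o(1)\;\le\;\frac k2+o(1).\label{eq:upper}
\end{align}
The last step uses $K\ge2^{14}s^2/k\ge2^{14}s$.

\emph{Step 5: A lower bound on entropy.} Let $\psi$ be the conditional $\Pr$-probability, given $(\bm\Theta,y_\Omega(\X))$, of the realized value of $(Z_1,\dots,Z_k)$. Under $\Pr$, the conditional distribution of $\X$ given these variables is still $\nu$. Apply Lemma~\ref{lem:ball} below with exponent $2/3$ to the $k$ independent pairs $(\mathbf a,\mathbf b)$. This gives
\[
\E[1_{\mathcal F}\,\psi]\le O(2^{-2ku/3})\,\E\Big[1_{\mathcal F}\int\|\X-X'\|^{-2k/3}\,\mathrm d\nu(X')\Big]=O(2^{-2ku/3}),
\]
because the integral is uniformly bounded on $\mathcal F$, as $2k/3<3k/4$.

The $\mathrm Q$-entropy of $(Z_1,\dots,Z_k)$ given $(\bm\Theta,y_\Omega(\X))$ equals $\E_{\mathrm Q}[-\log\psi]$ minus a conditional relative entropy. The latter is at most $D(\mathrm Q\|\Pr)=-\log\Pr[\mathcal E_u'']$. Also, $W$ is a function of $y_\Omega(\X)$, and $\mathcal E_u''\subseteq\mathcal F$. Jensen's inequality and \eqref{eq:poly} thus yield
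\[
u\,\mathsf h(Z_1,\dots,Z_k)\ge-\log\E_{\mathrm Q}[\psi]+\log\Pr[\mathcal E_u'']
\ge-\log\E[1_{\mathcal F}\,\psi]+2\log\Pr[\mathcal E_u'']\ge\frac{2ku}3-O(\log u).
\]
For large $u$, this contradicts \eqref{eq:upper}.
\end{proof}

\begin{lem}\label{lem:corner}
The pattern $\Omega=([m]\times[n])-(m,n)$ recovers every bounded $\X\in\R^{m\times n}$ with $\dim\X<mn-1$.
\end{lem}
\begin{proof}
Let $\mathcal G$ be the $\sigma$-algebra generated by $\bm\theta$ and $y_\Omega(\X)$, and let $\Delta=\|\X-\E[\X\mid\mathcal G]\|^2$. We must show that $\Delta=0$ a.s. The idea is that, wherever $\Delta>0$, every observed entry carries one full dimension of new information.

For $(i,j)\in\Omega$, let $\mathcal G_{ij}$ be generated by $\bm\theta$, the products $\mathbf a_{i'}\tp\X$ with $i'<i$, and the products $\X\mathbf b_{j'}$ with $j'<j$. The measurement vectors a.s.\ form bases, so $\mathcal G_{ij}\subseteq\mathcal G$ up to null sets. The conditional distribution $\nu_{ij}$ of $\X$ given $\mathcal G_{ij}$ is a function of these products and their vectors alone. It is hence independent of $(\mathbf a_i,\mathbf b_j)$.

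Let $Y_{ij}=\langle\mathbf a_i\tp\X\mathbf b_j\rangle_u$, and let $\psi_{ij}$ be the conditional probability of its realized value given $\mathcal G_{ij}$. Fix $0<\eta<1/3$. The event $\mathcal A_u=\{\psi_{ij}\ge2^{-(1-2\eta)u}\}$ belongs to $\mathcal H=\sigma(\mathcal G_{ij},Y_{ij})\subseteq\mathcal G$. The variance of a distribution is half the mean squared distance between two independent samples. Applying this to $\nu_{ij}$ conditioned on each value of $Y_{ij}$, we get
\begin{align*}
\E[1_{\mathcal A_u}\Delta]&\le\E\big[1_{\mathcal A_u}\|\X-\E[\X\mid\mathcal H]\|^2\big]\\
&\le2^{(1-2\eta)u}\,\E\iint\|X-X'\|^2\,1\big\{|\mathbf a_i\tp(X-X')\mathbf b_j|\le2^{-u}\big\}\,\mathrm d\nu_{ij}(X)\,\mathrm d\nu_{ij}(X')\\
&=O(2^{-\eta u}).
\end{align*}
The last step uses Lemma~\ref{lem:ball} with exponent $1-\eta$ and the boundedness of $\X$. Summing over $u$ shows that, a.s.\ on $\{\Delta>0\}$, we have $\psi_{ij}<2^{-(1-2\eta)u}$ for all large $u$.

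Let $\psi_{ij}'$ be the conditional probability of the realized value of $Y_{ij}$ given $\bm\theta$ and the lexicographically earlier $Y_{i'j'}$. These variables are $\mathcal G_{ij}$-measurable, so $\E[\psi_{ij}'/\psi_{ij}]\le1$. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ $\psi_{ij}'\le2^{\eta u}\psi_{ij}$ for all large $u$. Since $\pi_u(\Omega)=\prod_{(i,j)\in\Omega}\psi_{ij}'$, we conclude that
\[
\liminf_{u\to\infty}\iota_u(\Omega)\ge(1-3\eta)(mn-1)\quad\text{a.s.\ on }\{\Delta>0\}.
\]
By Lemma~\ref{lem:limit}, the left-hand side is a.s.\ at most $\dim\X<mn-1$. Taking $\eta$ small gives $\Pr[\Delta>0]=0$.
\end{proof}

\begin{lem}\label{lem:limit}
Let $\X$ be bounded, let $s>\dim\X$ be real, and let $\Omega$ be any pattern. Almost surely, a subsequence of $(\iota_u)$ converges to a polymatroid $f$ with $f(\Omega)\le s$.
\end{lem}
\begin{proof}
Choose $\mathcal S$ with $\Pr[\X\in\mathcal S]=1$ and $\dim_{\mathrm H}(\mathcal S)<s$. There are dyadic cubes $D_r$ of side $2^{-u_r}$, $u_r\in\N$, with $\sum_r2^{-u_rs}<\infty$, such that every point of $\mathcal S$ lies in infinitely many of them. For fixed $\theta$, the map $\langle y_\Omega\rangle_{u_r}$ takes a bounded number of values on $D_r$, uniformly in $r$ and $\theta$. Hence
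\[
\Pr[\X\in D_r,\ \iota_{u_r}(\Omega)>s]=O(2^{-u_rs}).
\]
By the Borel--Cantelli lemma, a.s.\ $\iota_u(\Omega)\le s$ for infinitely many $u$. Each $\iota_u$ is nondecreasing with $\iota_u(\emptyset)=0$, so a subsequence converges to a limit $f$ with $f(\Omega)\le s$.

For $F,F'\subseteq\Omega$, summing over the values of $\langle y_{F\cup F'}\rangle_u$ gives
\[
\E\left[\frac{\pi_u(F)\,\pi_u(F')}{\pi_u(F\cup F')\,\pi_u(F\cap F')}\right]\le1 .
\]
Almost surely, this ratio is thus at most $u^2$ for all large $u$. It follows that $f$ is submodular.
\end{proof}

\begin{lem}\label{lem:split}
Let $\kappa(\Omega)\ge2^{18}$, and let $T$ be a uniformly random set of vertices. Then $\kappa(\Omega[T])\ge2^{-19}\kappa(\Omega)$ with probability at least $7/8$.
\end{lem}
\begin{proof}
Choose $D=2^N$ with $\kappa(\Omega)/4<D\le\kappa(\Omega)/2$, so that $N\ge17$. For each $0\le l\le N$, there is a set $F_l\subseteq\Omega$ of $D$ edges with at most $2^{N-l}$ in each row and at most $2^l$ in each column. To see this, note that by the max-flow min-cut theorem the largest set obeying these degree bounds has size
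\[
\min_{I,J}\big\{2^{N-l}|I|+2^l|J|+t_\Omega(I,J)\big\}.
\]
The expression is at least $D$ if $|I|\ge2^l$ or $|J|\ge2^{N-l}$. Otherwise $(|I|+1)(|J|+1)\le D$, and $t_\Omega(I,J)>D$ by \eqref{eq:kappa}.

The variable $|F_l[T]|$ has mean $D/4$. Each edge indicator has variance $3/16$, and adjacent edges have covariance $1/16$, so the variance of $|F_l[T]|$ is at most $D(2^l+2^{N-l})/8$. By Chebyshev's inequality,
\[
\Pr\big[|F_l[T]|<D/8\big]\le8(2^{l-N}+2^{-l}).
\]
With probability at least $7/8$, we therefore have $|F_l[T]|\ge D/8$ for all $8\le l\le N-8$.

Assume this, and consider any $I,J$. If $(|I|+1)(|J|+1)>2^{-17}D$, then $|I||J|+|I|+|J|\ge2^{-17}D$ by integrality. Otherwise, take the least $l$ with $2^l\ge2^8(|I|+1)$. Then $2^{N-l}\ge2^8(|J|+1)$. In particular, $8\le l\le N-8$, and $I$ and $J$ meet at most $2^{-7}D$ edges of $F_l$. Thus $t_{\Omega[T]}(I,J)\ge D/8-2^{-7}D\ge2^{-17}D$. Altogether, $\kappa(\Omega[T])\ge2^{-17}D\ge2^{-19}\kappa(\Omega)$.
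\end{proof}

\begin{lem}\label{lem:chain}
Let $K=\kappa(\Gamma)\ge2$. Let $\alpha$, $\beta$, and $\gamma$ be nonnegative weights on the rows, columns, and edges of $\Gamma$, with total sum at most $H$. Then there are edges $e_l=(i_l,j_l)\in\Gamma$, $l\in[L]$, with $L\ge1$, such that
\[
\beta(j_1)+\alpha(i_L)+\sum_{l\le L}\gamma(e_l)\le\frac{4H}K,\qquad
\sum_{l<L}\sqrt{\alpha(i_l)\beta(j_{l+1})}\le H\sqrt{8/K}.
\]
\end{lem}
\begin{proof}
Let $H_\alpha,H_\beta,H_\gamma$ be the sums of the three weights. Number the rows and the columns from $1$ in order of nonincreasing weight. Choose $N$ with $K/4<2^N\le K/2$, and put
\[
\Gamma_v=\{(i,j)\in\Gamma\mid i\ge2^v,\ j\ge2^{N-v}\},\qquad 0\le v\le N .
\]
By \eqref{eq:kappa}, $K\le2^N-1+|\Gamma_v|$, so $|\Gamma_v|\ge K/2$. Giving every edge the mass $2/K$ thus puts mass at least one on each $\Gamma_v$. For each edge $e$, the set $\{v\mid e\in\Gamma_v\}$ is an interval, and incidence matrices of intervals are totally unimodular \cite[Ch.~19]{Schrijver}. Hence some set of edges of $\gamma$-weight at most $2H_\gamma/K$ meets every $\Gamma_v$.

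Put $v_0=-1$. As long as $v_{l-1}<N$, choose $e_l\in\Gamma_{v_{l-1}+1}$ from this set, and let $v_l$ be the largest index with $e_l\in\Gamma_{v_l}$. The edges are distinct, and the process ends with $v_L=N$. As $e_1\in\Gamma_0$ and $e_L\in\Gamma_N$, we have $\beta(j_1)\le2^{-N}H_\beta$ and $\alpha(i_L)\le2^{-N}H_\alpha$. This gives the first inequality.

Next, $i_l\ge2^{v_l}$ and $j_{l+1}\ge2^{N-1-v_l}$. Monotonicity gives $\sum_v2^v\alpha(2^v)\le2H_\alpha$, and likewise for $\beta$. By the Cauchy--Schwarz inequality,
\[
\sum_{l<L}\sqrt{\alpha(i_l)\beta(j_{l+1})}\le\sum_{v=0}^{N-1}\sqrt{\alpha(2^v)\beta(2^{N-1-v})}
\le2^{-(N-1)/2}\cdot2\sqrt{H_\alpha H_\beta}\le H\sqrt{8/K}.\qedhere
\]
\end{proof}

The last lemma is a weak form of \cite[Lem.~5]{RSB}, stated uniformly in the rank.

\begin{lem}\label{lem:ball}
Let $\mathbf a$ and $\mathbf b$ be independent and uniform on the unit balls of $\R^m$ and $\R^n$, and let $0<\sigma<1$. There is a constant $C'=C'(m,n,\sigma)$ such that
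\[
\Pr\big[|\mathbf a\tp Z\mathbf b|\le\delta\big]\le C'(\delta/\|Z\|)^\sigma\qquad\text{for all }Z\ne0\text{ and }\delta>0 .
\]
\end{lem}
\begin{proof}
A coordinate of $\mathbf b$ has a bounded density. By rotation invariance, $\E|v\tp\mathbf b|^{-\sigma}$ is therefore a finite constant times $\|v\|^{-\sigma}$, and the same holds for $\mathbf a$. Let $z$ be a column of $Z$ with $\|z\|\ge\|Z\|/\sqrt n$. Since $\|Z\tp\mathbf a\|\ge|z\tp\mathbf a|$, integrating first over $\mathbf b$ and then over $\mathbf a$ gives $\E|\mathbf a\tp Z\mathbf b|^{-\sigma}\le C'\|Z\|^{-\sigma}$. Markov's inequality completes the proof.
\end{proof}

\end{document}
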